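\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathscr{H}}
\newcommand{\ucircle}{\mathscr{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\py}{py}
\DeclareMathOperator{\quo}{quo}
\DeclareMathOperator{\rem}{rem}

\title{Exact SOHS Decompositions with Three Squares in Every Radix,\\
and the Pythagoras Number of $\Z[1/2][x]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numeric-symbolic algorithms certify the positivity of a univariate trigonometric
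polynomial by rounding an approximate sum of Hermitian squares and repairing the
error. The number of squares they return grows with the degree. We prove that, for
every radix $b\ge2$, a univariate trigonometric polynomial of degree $d$ with Gaussian
integer coefficients that is non-negative on the unit circle is exactly a sum of three
Hermitian squares of polynomials of degree at most $d$ whose coefficients have finite
expansions in radix $b$. No weights are used, zeros on the circle are allowed, and the
number three is optimal.

On the real line, we prove that the Pythagoras number of $\Z[1/2][x]$ is six, and that
the one of $R[x]$ is five for every larger subring $R$ of $\Q$. Thus Pourchet's five
squares theorem holds with decimal coefficients and fails with binary ones.

The upper bounds follow from a strong approximation theorem for the variety of
decompositions of a positive square-free polynomial into $k\ge5$ squares. It holds away
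from any one prime $\ell$, except for $(k,\ell)=(5,2)$. These are existence results: we
do not bound the number of digits.
\end{abstract}

\section{Introduction}

Throughout, $R$ is a subring of $\Q$. The main example is $R=\Z[1/b]$, the ring of
numbers with a finite expansion in radix $b$, that is, of floating-point numbers of
arbitrary precision. We write $\Hi(R)[z]$ for the set of trigonometric polynomials
\[
f=f_0+\sum_{j=1}^d\bigl(f_jz^{-j}+\bar f_jz^j\bigr),\qquad f_0\in R,\quad f_j\in R[i].
\]
If $f_d\ne0$, the degree of $f$ is $d$. Such an $f$ is real on the unit circle
$\ucircle$. For $s=\sum_j c_jz^j$, put $s^\star=\sum_j\bar c_jz^{-j}$. An identity
$f=\sum_j s_js_j^\star$ is a \emph{sum of Hermitian squares} (SOHS) decomposition, and it
certifies that $f\ge0$ on $\ucircle$. Over $\C$ one square is enough, by the
Riesz--Fej\'er theorem \cite[Theorem~1.1]{Dum}.

Motivated by certified filter design, Magron, Safey El Din, Schweighofer and Vu
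\cite{MSSV} compute exact decompositions of polynomials of $\Hi(\Z)[z]$ that are positive
on $\ucircle$. Their first algorithm returns one rounded Riesz--Fej\'er factor and $d+1$
weighted compensation terms, which involve moduli of Gaussian numbers. Their
rounding-projection algorithm returns $d+1$ weighted squares with arbitrary rational
denominators. This raises a basic question: how much of the Riesz--Fej\'er theorem
survives if the certificate has to be exact and has to be written with the numbers that
rounding produces?

\paragraph*{Our contribution.}
We show that two compensation terms are enough, in every degree and every radix.

\begin{theorem}\label{thm:herm}
Let $R\ne\Z$ be a subring of $\Q$, and let $f\in\Hi(R)[z]$ of degree $d$ be non-negative
on $\ucircle$. There are $s_1,s_2,s_3\in R[i][z]$ of degree at most $d$ such that
\begin{equation}\label{eq:three}
f=s_1s_1^\star+s_2s_2^\star+s_3s_3^\star ,
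\end{equation}
and the coefficients of $s_2,s_3$ can be taken arbitrarily small. If $z^df$ is
square-free, these triples are dense among the complex solutions of \eqref{eq:three} of
degree at most $d$.

Two squares do not suffice in general, even for $R=\Q$. For $R=\Z$, there are sums of
Hermitian squares that need arbitrarily many squares.
\end{theorem}

The \emph{Pythagoras number} $\py(A)$ of a ring $A$ is the least $k$ such that every sum
of squares in $A$ is a sum of $k$ squares. Pourchet \cite{Pou} proved that every
non-negative polynomial of $\Q[x]$ is a sum of five squares in $\Q[x]$, and
$\py(\Q[x])=5$. Choi, Dai, Lam and Reznick \cite{CDLR} proved that $\py(\Z[x])=\infty$.
Our second result covers the rings in between.

\begin{theorem}\label{thm:real}
Let $R\ne\Z$ be a subring of $\Q$. A polynomial $f\in R[x]$ is a sum of squares in $R[x]$
if and only if $f\ge0$ on $\R$ and $f'\in2R[x]$. One has $5\le\py(R[x])\le6$. Moreover,
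\[
\py(\Z[1/2][x])=6,\qquad\text{and}\qquad \py(R[x])=5\quad\text{if } R\supsetneq\Z[1/2].
\]
\end{theorem}

Both theorems rest on a local-global principle. A \emph{place} $\nu$ is a prime or
$\infty$, and $\Q_\infty=\R$. For $f\in\Q[x]$ of degree $2d$ and a field $F\supseteq\Q$,
let
\[
X(F)=\bigl\{s\in F[x]^k:\ \deg s\le d,\ \ s_1^2+\dots+s_k^2=f\bigr\}.
\]
We give $X(\Q_\nu)$ the topology of its coefficients. The set of points with coefficients
in $\Z_p$ is denoted by $X(\Z_p)$. ``Almost all'' means all but finitely many.

\begin{theorem}[Strong approximation]\label{thm:sa}
Let $f\in\Q[x]$ be square-free and positive on $\R$. Let $k\ge5$ and let $\ell$ be a
prime, with $(k,\ell)\ne(5,2)$. For each place $\nu\ne\ell$, let
$\cO_\nu\subseteq X(\Q_\nu)$ be open and non-empty, with $\cO_p=X(\Z_p)$ for almost all
primes $p$. Then some point of $X(\Q)$ lies in every $\cO_\nu$.
\end{theorem}

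The exception $(5,2)$ cannot be removed. The proof starts from a rational decomposition
and removes its unwanted denominators one prime at a time. Constant orthogonal matrices
cannot do this, since they preserve the Gram matrix of the decomposition. We conjugate
them by reflections in vectors of degree one in $x$. This yields maps from spin groups to
$X$ that pass through a given point and change the Gram matrix. For almost all $p$,
chains of such maps connect all $p$-adic points, and strong approximation can be carried
along these chains from the groups to $X$.

\paragraph*{Related works.}
The perturbation-compensation method of \cite{MSSV} comes from \cite{CHJL,MSS}, and the
rounding-projection method from \cite{PP}. Bender, di Dio and Tsigaridas \cite{BDT}
write a positive square-free integer polynomial of degree $n$ and bitsize $\tau$ as a
weighted sum of at most $n+3$ rational squares in $\widetilde O(n^3+n^2\tau)$ bit
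operations. Koprowski, Magron and Vaccon \cite{KMV} compute six rational squares, or five
weighted ones, but do not prescribe the primes in the denominators.

For $R=\Q$, the existence of \eqref{eq:three} follows at once from Pourchet's theorem by
the change of variable mentioned at the end of \cite{MSSV}. What is new here is that a
single prescribed prime suffices in the denominators. We know of no earlier bound on
$\py(\Z[1/b][x])$. Sums of squares in rings of $S$-integers of number fields, without a
variable, are studied in \cite{KY}.

For $d\le1$, the variety $X$ is homogeneous under a spin group, and
Theorem~\ref{thm:sa} is classical; arguments of this kind underlie \cite{HKK}. In
general, $X$ is cut out by $2d+1$ quadrics in only $k(d+1)$ variables, whereas Birch's
theorem \cite{Bir} needs a number of variables quadratic in the number of equations.
Section~\ref{sec:weak} uses Kneser's neighbor construction \cite{Kne} over $F[x]$, in the
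spirit of the theorems of Cassels \cite{Cas} and Harder \cite[Chapter~6]{Sch}. The
reflections of Section~\ref{sec:moves} are analogous to the degree one factors of
paraunitary filter banks \cite{Vai}.

\section{Auxiliary results}\label{sec:aux}

In Sections~\ref{sec:aux}--\ref{sec:moves}, we fix $k\ge5$ and a positive square-free
$f\in\Q[x]$ of degree $2d$. Pourchet's theorem gives $X(\Q)\ne\emptyset$. Since $f$ is
square-free, $s(\alpha)\neq0$ for all $s\in X(F)$ and all $\alpha\in\bar F$.

Write $\ip{a}{b}=\sum_ja_jb_j$ and $Q(a)=\ip aa$. If $Q(w)\ne0$, the reflection in $w$ is
\[
\rho_w(y)=y-2\,\frac{\ip yw}{Q(w)}\,w .
\]
A vector $u$ is \emph{isotropic} if $u\ne0$ and $Q(u)=0$. A \emph{hyperbolic pair}
consists of isotropic vectors $u,u^*$ with $\ip{u}{u^*}=1$. For a non-degenerate space
$Z$, let $\Omega(Z)\subseteq SO(Z)$ be the kernel of the spinor norm. Over $\Q_\nu$, it is
open in $SO(Z)$.

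We freely use Witt's extension and cancellation theorems, the Hasse--Minkowski theorem,
and the following standard facts \cite{OM,Sch}.
\begin{itemize}
\item A non-degenerate isotropic space represents every scalar and is spanned by its
isotropic vectors. In dimension at least three, these are Zariski dense in the
irreducible cone $Q=0$. Over a number field they satisfy weak approximation, by
stereographic projection.
\item For a hyperbolic pair, the map $u\mapsto\mu u$, $u^*\mapsto\mu^{-1}u^*$, extended by
the identity on the orthogonal complement, has spinor norm $\mu$.
\item For $u$ isotropic and $v\perp u$, the Eichler transformation
\[
E_{u,v}(y)=y+\ip yu\,v-\ip yv\,u-\tfrac12Q(v)\ip yu\,u
\]
lies in $\Omega$.
\end{itemize}

For a subspace $Z\subseteq\Q^k$, put $Z_\nu=Z\otimes\Q_\nu$. We view $\Omega(Z_\nu)$ as a
group of $k\times k$ matrices acting trivially on $Z^\perp$. The next statement is the
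Eichler--Kneser strong approximation theorem for $\mathrm{Spin}(Z)$; see
\cite[Theorem~7.12]{PR}.

\begin{lemma}\label{lm:spin}
Assume that $\dim Z\ge3$ and that $Z_\ell$ is isotropic. For each place $\nu\ne\ell$, let
$\mathcal G_\nu\subseteq\Omega(Z_\nu)$ be open and non-empty. Assume that, for almost all
$p$, the set $\mathcal G_p$ contains all elements of $\Omega(Z_p)$ with entries in $\Z_p$.
Then some element of $\Omega(Z)$ lies in every $\mathcal G_\nu$.
\end{lemma}

\begin{lemma}\label{lm:split}
Let $p$ be a prime.
\begin{enumerate}
\item[(a)] Equip $(\Z_p\otimes\Z[i])^3$ with $(a|b)=\sum_ja_j\bar b_j$. There are vectors
$u,c$ with first entry $1$ such that $(u|u)=(c|c)=0$ and $(u|c)=1$.
\item[(b)] If $(k,p)\ne(5,2)$, then $\Z_p^k$ contains two mutually orthogonal hyperbolic
pairs. For odd $p$, they can be taken in $\Z_p^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $-1$ is a sum of four squares in $\Z_p$, there are $\alpha,\beta$ with
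$\alpha\bar\alpha+\beta\bar\beta=-1$. Take $u=(1,\alpha,\beta)$ and
$c=(1,\bar\beta,-\bar\alpha)$. Separating real and imaginary parts, $(u,c)$ and $(iu,ic)$
become orthogonal hyperbolic pairs of $\Z_p^6$. For odd $p$, unimodular lattices are
classified by rank and discriminant \cite[\S92]{OM}, so $\Z_p^4$ is a sum of two
hyperbolic planes.
\end{proof}

Let $s\in X(F)$. A \emph{datum of degree $n$ for $s$} is a pair $(\pi,b)$, with
$\pi\in F[x]$ monic of degree $n\ge1$ and $b\in F[x]^k$ of degree less than $n$, such that
\begin{equation}\label{eq:datum}
Q(b)\equiv\ip sb\equiv0\pmod\pi ,
\end{equation}
and such that $b(\alpha),s(\alpha)$ are linearly independent at each root
$\alpha\in\bar F$ of $\pi$.

\begin{lemma}\label{lm:data}
\begin{enumerate}
\item[(a)] Let $(\pi,b)$ be a datum for $s\in X(\Q_\nu)$. If $\tilde s\in X(\Q_\nu)$ and a
monic $\tilde\pi$ of the same degree are close enough to $s$ and $\pi$, then $\tilde s$ has
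a datum $(\tilde\pi,\tilde b)$ with $\tilde b$ as close to $b$ as desired.
\item[(b)] Let $s\in X(\Q)$, and let $T\supseteq\{2,\infty\}$ be a finite set of places.
Data $(\pi_\nu,b_\nu)$ of the same degree for $s$ over $\Q_\nu$, $\nu\in T$, can be
approximated simultaneously by a datum over $\Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two remainders in \eqref{eq:datum} are polynomial in the coefficients of
$s,\pi,b$. Their differential with respect to $b$ is
\[
(\Q_\nu[x]/\pi)^k\to(\Q_\nu[x]/\pi)^2,\qquad
\beta\mapsto(2\ip b\beta,\ip s\beta).
\]
By Nakayama's lemma, its surjectivity is equivalent to the independence condition. So this
condition is open, and the implicit function theorem applies.

(b) Choose a monic $\pi\in\Q[x]$ that is close to all $\pi_\nu$, is Eisenstein at a prime
outside $T$, and does not divide $f$. By (a), there are data $(\pi,\tilde b_\nu)$ with
$\tilde b_\nu$ close to $b_\nu$. Let $K$ be the number field $\Q[x]/\pi$, and let
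$W\subset K^k$ be the orthogonal complement of $s\bmod\pi$. It is non-degenerate of
dimension $k-1$.

At the places of $K$ above $T$, the $\tilde b_\nu$ give isotropic vectors of $W$. At any
other place, Lemma~\ref{lm:split}(b) gives a totally isotropic plane, and this plane meets
the hyperplane $W$. Hence $W$ is isotropic over $K$. Weak approximation yields an isotropic
$b\in W$ close to all $\tilde b_\nu$.
\end{proof}

\section{Approximation at finitely many places}\label{sec:weak}

This section provides the starting point for the removal of denominators.

\begin{proposition}\label{prop:weak}
Let $d\ge1$. For every finite set $T$ of places, $X(\Q)$ is dense in
$\prod_{\nu\in T}X(\Q_\nu)$.
\end{proposition}

\subsection{Description of the construction}

Let $(\pi,b)$ be a datum of degree $n$ for $s\in X(F)$, and put $q=Q(b)/\pi$. Let $\Lambda$
be the set of vectors $y=y_0+\lambda b/\pi$, with $y_0\in F[x]^k$ and $\lambda\in F[x]$ of
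degree less than $n$, such that
\begin{equation}\label{eq:nb}
2\ip{y_0}{b}+\lambda q\equiv0\pmod\pi .
\end{equation}
For $y,\tilde y\in\Lambda$, the product $\ip ys$ is a polynomial by \eqref{eq:datum}, and
so is
\[
\ip{y}{\tilde y}=\ip{y_0}{\tilde y_0}
+\frac{\lambda\,(2\ip{\tilde y_0}{b}+\tilde\lambda q)
+\tilde\lambda\,(2\ip{y_0}{b}+\lambda q)}{2\pi}.
\]
For $a\in F^k$, put $y(a,\lambda)=a+\rem(\lambda b,\pi)/\pi$. This vector has value $a$ at
$x=\infty$, and it corresponds to $y_0=a-\quo(\lambda b,\pi)$. Condition \eqref{eq:nb}
becomes a linear system $M\lambda=Na$, where $M$ is of size $n\times n$. The entries of $M$
and $N$ are polynomial in the coefficients of $\pi$ and $b$.

Suppose that $M$ is invertible. Define a $k\times k$ matrix $G$ over $F(x)$ by
$Ga=y(a,M^{-1}Na)$ for $a\in F^k$. The entries of $G^TG$ are polynomials and
$G(\infty)=I$, so $G^TG=I$. The vector $G^Ts$ is polynomial of degree at most $d$.
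Therefore $G^Ts\in X(F)$. For $F=\Q_\nu$, this point depends continuously on $(\pi,b)$.

\subsection{Proof of Proposition~\ref{prop:weak}}

We may assume that $2,\infty\in T$. Fix $s\in X(\Q)$ and targets $t_\nu\in X(\Q_\nu)$. Put
$w_\nu=s-t_\nu$, and let $a_\nu$ be its coefficient of $x^d$.

After replacing $t_\nu$ by $gt_\nu$, with $g\in SO(\Q_\nu^k)$ close to $I$, we may assume
that $Q(a_\nu)\ne0$ and that $s(\alpha),t_\nu(\alpha)$ are independent for all
$\alpha\in\bar\Q_\nu$. Indeed, $Q(a_\nu)$ is a non-constant function of $g$. For fixed
$\alpha$, the $g$ for which $gt_\nu(\alpha)$ is proportional to $s(\alpha)$ form a subset of
codimension at least $k-2>1$. So the bad $g$ lie in a proper subvariety of $SO_k$, which
contains no neighborhood of $I$.

Since $Q(w_\nu)=2\ip{s}{w_\nu}$, we have $\rho_{w_\nu}s=t_\nu$, and
$(Q(w_\nu)/Q(a_\nu),w_\nu)$ is a datum of degree $2d$ for $s$. We claim that $M$ is
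invertible for this datum. For $c\in\Q_\nu^k$, the vector $\rho_{w_\nu}c$ lies in
$\Lambda$: take $y_0=c$ and $\lambda=-2\ip{c}{w_\nu}/Q(a_\nu)$. Its value at infinity is
$\rho_{a_\nu}c$. If $M\lambda=0$, then $\ip{y(0,\lambda)}{\rho_{w_\nu}c}$ is a polynomial
that vanishes at infinity, for every $c$. Hence $y(0,\lambda)=0$, that is,
$\pi\mid\lambda b$. As $b$ does not vanish at any root of $\pi$, we get $\lambda=0$. This
proves the claim. It also shows that $G=\rho_{w_\nu}\rho_{a_\nu}$, so that
$G^Ts=\rho_{a_\nu}t_\nu$.

By Lemma~\ref{lm:data}(b), choose a rational datum close to all these data. Its matrix $M$
is invertible, and it yields a point $G^Ts\in X(\Q)$ close to each $\rho_{a_\nu}t_\nu$.
Choose $a\in\Q^k$ close to all $a_\nu$. Then $\rho_aG^Ts\in X(\Q)$ is close to all $t_\nu$.
\qed

\section{Removal of denominators}\label{sec:moves}

\subsection{Description of the moves}

Let $s\in X(F)$. Consider $w\in F[x]^k$ of degree one such that $Q(w)$ is a square-free
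quadratic, coprime to $f$, which divides $\ip sw$. Then $\rho_ws\in X(F)$. We call $w$ a
\emph{pivot} for $s$ if, in addition, the two coefficient vectors of
$\rem(\rho_ws,Q(w))$ are independent. They span a plane $U(s,w)\subset F^k$.

We use two kinds of \emph{moves}:
\begin{itemize}
\item a \emph{rotation} $s\mapsto hs$, with $h\in\Omega(F^k)$;
\item a \emph{twisted rotation} $s\mapsto\rho_wh\rho_ws$, where $w$ is a pivot for $s$ and
$h\in\Omega(F^k)$ fixes $U(s,w)$ pointwise.
\end{itemize}
In the second case $h\rho_ws\equiv\rho_ws$ modulo $Q(w)$, so $Q(w)$ divides
$\ip{h\rho_ws}{w}$. Thus the new point lies in $X(F)$, and it has the same pivot $w$ with
the same plane. In particular, moves can be reversed. Two points are \emph{equivalent} if
finitely many moves join them.

A pivot $w$, together with the monic multiple of $Q(w)$, is a datum of degree two. Indeed,
at a root $\alpha$ of the square-free polynomial $Q(w)$, the vector $w(\alpha)$ is non-zero
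and isotropic, while $Q(s(\alpha))\neq0$.

\begin{lemma}\label{lm:open}
Let $F=\Q_\nu$, let $w$ be a pivot for $s$, and let $h\in\Omega(F^k)$ fix $U(s,w)$
pointwise.
\begin{enumerate}
\item[(a)] Every $\tilde s\in X(F)$ close to $s$ has a pivot close to $w$.
\item[(b)] If $\tilde w$ is a pivot for $\tilde s$ and $(\tilde s,\tilde w)$ is close to
$(s,w)$, then some $\tilde h\in\Omega(F^k)$ close to $h$ fixes $U(\tilde s,\tilde w)$
pointwise.
\end{enumerate}
Hence the points that one move can take into a given open set form an open set.
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lm:data}(a). For (b), let $Y$ be the $k\times2$ matrix of
coefficients of $\rem(\rho_{\tilde w}\tilde s,Q(\tilde w))$. Put $P=Y+hY$ and $D=Y-hY$.
Then $P^TD$ is skew-symmetric. As $(\tilde s,\tilde w)\to(s,w)$, the matrix $D$ tends to
$0$ and $P$ has a bounded left inverse $L$. The matrix
\[
K=DL-L^TD^T+L^TD^TPL
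\]
is skew-symmetric, tends to $0$, and satisfies $KP=D$. So $g=(I-K)^{-1}(I+K)$ is
orthogonal, tends to $I$, and satisfies $ghY=Y$. Since $\Omega(F^k)$ is open, we can take
$\tilde h=gh$.
\end{proof}

\subsection{Equivalence of $p$-adic decompositions}

Let $d\ge1$. Call a prime $p$ \emph{good} if it is odd and $f$ takes a non-zero square
value on $\Q_p$. Almost all primes are good. Indeed, for large $p$ the reduction of $f$ is
square-free of degree $2d$. Weil's bound
$|\sum_{x\bmod p}(\frac{f(x)}{p})|\le(2d-1)\sqrt p$ \cite[Theorem~5.41]{LN} then shows that
$f$ takes a non-zero square value modulo $p$.

\begin{proposition}\label{prop:conn}
If $p$ is good, then any two points of $X(\Q_p)$ are equivalent.
\end{proposition}

\begin{proof}
Let $F=\Q_p$. The set $\Xi=\{\xi\in F: f(\xi)\in F^{*2}\}$ is open and non-empty, hence
infinite. Fix a hyperbolic pair $(u,u^*)$ and let $W$ be its orthogonal complement. By
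Lemma~\ref{lm:split}(b), $W$ is the orthogonal sum of a hyperbolic plane and of the standard
space $F^{k-4}$. Write points of $X(F)$ as
\[
s=Au^*+Bu+C,\qquad f=2AB+Q(C),
\]
where $A=\ip su$ and $B$ lie in $F[x]$, and $C$ has coefficients in $W$. For $v_0\in W$, the
rotation $E_{u,v_0}$ preserves $A$ and adds $Av_0$ to $C$.

\medskip\noindent
\emph{Step 1. Let $\xi\in\Xi$ be a simple root of $A$, and let $v\in W$ be isotropic and
orthogonal to $C(\xi)$. By moves, one can replace $C(\xi)$ by $C(\xi)+v$, while preserving
$A$ and the class of $C$ modulo $A/(x-\xi)$.}

Choose $\eta\in\Xi$ with $A(\eta)\ne0$, and $\theta\in F$ with
$\theta^2=f(\eta)/f(\xi)$. Put $c=C(\xi)-v/3$, so that $Q(c)=f(\xi)$ and $c\perp v$. After
applying some $E_{u,v_0}$, we may assume that $C(\eta)=\theta c$. Then
$Q(C(\eta))=f(\eta)$, and so $B(\eta)=0$. Put
\[
w=(x-\eta)u-(x-\xi)u^*,\qquad m=\frac{x-\eta}{x-\xi}.
\]
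Then $Q(w)=-2(x-\xi)(x-\eta)$ divides $\ip sw=(x-\eta)A-(x-\xi)B$. We have
$\rho_wu^*=mu$ and $\rho_wu=m^{-1}u^*$. Hence $t=\rho_ws$ satisfies
\[
t=mA\,u+m^{-1}B\,u^*+C,\qquad t(\xi)=\alpha u+C(\xi),\qquad t(\eta)=\beta u^*+\theta c,
\]
with $\alpha=(\xi-\eta)A'(\xi)\ne0$ and some $\beta\in F$. The vectors $t(\xi),t(\eta)$ are
independent. So $w$ is a pivot, and they span $U(s,w)$.

The map $E=E_{u^*,v/\alpha}$ adds $v$ to $t(\xi)$ and fixes $t(\eta)$. Complete $v$ to a
hyperbolic pair $(v,v^*)$ in the non-degenerate space $W\cap c^\perp$. Let $r$ multiply $v$
by $4$ and $v^*$ by $1/4$, and fix their orthogonal complement. Then $r\in\Omega(F^k)$, and
$r$ fixes $u,u^*,c$. As $C(\xi)=c+v/3$, the map $r$ also adds $v$ to $t(\xi)$ and fixes
$t(\eta)$.

Thus $h=r^{-1}E$ fixes $U(s,w)$ pointwise. Since $r$ commutes with $\rho_w$, the point $s$
is equivalent to
\[
r\rho_wh\rho_ws=\rho_wEt=s+\frac{mA}{\alpha}\,v-\frac{m\ip Cv}{\alpha}\,u .
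\]
This point has the required properties.

\medskip\noindent
\emph{Step 2. In Step 1, one can replace $c=C(\xi)$ by any $\tilde c\in W$ with
$Q(\tilde c)=f(\xi)$.}

Since $f(\xi)$ is a non-zero square, Witt cancellation shows that the hyperplanes
$c^\perp$ and $\tilde c^\perp$ of $W$ are non-degenerate and isotropic. They are not
orthogonal to each other, because $\dim W\ge3$. So there are isotropic vectors $v\perp c$
and $\tilde v\perp\tilde c$ in $W$ with $\ip{v}{\tilde v}\ne0$. We can then solve
\[
\ip{c+\lambda v}{\tilde c+\mu\tilde v}=f(\xi)
\]
for $\lambda,\mu\in F$. In the sequence $c,\ c+\lambda v,\ \tilde c+\mu\tilde v,\ \tilde c$,
each difference of consecutive terms is zero or isotropic, and is orthogonal to both terms.
Apply Step~1 at most three times.

\medskip
For distinct $\xi_1,\dots,\xi_j\in\Xi$, say that $s$ is \emph{adapted} to these numbers if
$A$ has degree $d$, is coprime to $f$, and has a simple root at each of them.

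\medskip\noindent
\emph{Step 3. Let $s$ be adapted to $\xi_1,\dots,\xi_j$, with $0\le j<d$. For almost all
$\xi\in\Xi$, it is equivalent to a point adapted to $\xi_1,\dots,\xi_j,\xi$.}

Write $A=A_1\prod_{l\le j}(x-\xi_l)$. The polynomial $A_1$ is non-constant and coprime to
$f$, so it does not divide $C$. Hence there is an isotropic $v\in W$ with
$A_1\nmid\ip Cv$. The space $W\cap v^\perp$ contains an isometric copy of $F^{k-4}$, so it
represents all squares. By Step~2, we can move each $C(\xi_l)$ into $v^\perp$, without
changing $A$ or $C\bmod A_1$. Now $D=\ip Cv$ vanishes at $\xi_1,\dots,\xi_j$ and is not a
scalar multiple of $A$.

The rotation $E_{u^*,-\lambda v}$ replaces $A$ by $A+\lambda D$. For almost all $\lambda$,
the new point is still adapted to $\xi_1,\dots,\xi_j$. Take $\lambda=-A(\xi)/D(\xi)$, which
is a non-constant rational function of $\xi$. Then $\xi$ is a root of $A+\lambda D$. This
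root is simple unless the non-zero polynomial $A'D-AD'$ vanishes at $\xi$. Only finitely
many $\xi$ are excluded.

\medskip\noindent
\emph{Step 4. Conclusion.}
The group $\Omega(F^k)$ is transitive on isotropic vectors. This follows from Witt's
theorem, since the stabilizer of $u$ contains $O(W)$, which lets us correct the determinant
and the spinor norm. Given $s$, some isotropic vector is orthogonal neither to the leading
coefficient of $s$ nor to any $s(\alpha)$ with $f(\alpha)=0$. So a rotation makes $s$
adapted to the empty list.

Let $s,\tilde s\in X(F)$. By Step~3, we may assume that both are adapted to the same
$\xi_1,\dots,\xi_d$. After rotations that rescale $u$, we have
$A=\tilde A=\prod_l(x-\xi_l)$. By Step~2, we may assume that $C(\xi_l)=\tilde C(\xi_l)$ for
all $l$. Then $\tilde C=C+Av_0$ with $v_0\in W$. Since $A$ and $C$ determine $B$, we get
$\tilde s=E_{u,v_0}s$.
\end{proof}

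\subsection{Proof of Theorem~\ref{thm:sa}}

Suppose first that $d\le1$. Then $f$ determines the Gram matrix of the coefficient vectors
of $s$, and this matrix is invertible. By Witt's theorem, $O(\Q_\nu^k)$ is transitive on
$X(\Q_\nu)$. A stabilizer is the orthogonal group of a space of dimension at least three.
For finite $\nu$, its rotations have all spinor norms \cite[\S91]{OM}, and for $\nu=\infty$
we have $\Omega=SO$. So $\Omega(\Q_\nu^k)$ is transitive too. Fix $s\in X(\Q)$, and apply
Lemma~\ref{lm:spin} with $Z=\Q^k$ and $\mathcal G_\nu=\{h:hs\in\cO_\nu\}$.

From now on, let $d\ge2$.

\medskip\noindent
\emph{A condition at $\ell$.}
Let $\cO_\ell$ be the set of points of $X(\Q_\ell)$ that have a pivot whose plane $U$ is
non-degenerate, with $U^\perp$ isotropic. It is stable under rotations. It is open by
Lemma~\ref{lm:open}(a), because the isometry class of a non-degenerate plane is locally
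constant.

Let us show that $\cO_\ell\neq\emptyset$. This is the only use of the hypothesis
$(k,\ell)\ne(5,2)$. By Lemma~\ref{lm:split}(b), $\Q_\ell^k$ contains a hyperbolic pair
$(u,u^*)$ and a hyperbolic plane $H$ orthogonal to it. Choose distinct
$\xi_1,\dots,\xi_d\in\Q$ and vectors $c_j\in H$ with $Q(c_j)=f(\xi_j)$, such that $c_1,c_2$
are independent. Let $C$ be the polynomial of degree less than $d$ with $C(\xi_j)=c_j$. Put
\[
A=\prod_j(x-\xi_j),\qquad t=Au^*+\frac{f-Q(C)}{2A}\,u+C\in X(\Q_\ell).
\]
The vectors $t(\xi_1),t(\xi_2)$ have the same Gram matrix as $c_1,c_2$. So they span a
non-degenerate plane $U$, and $u\in U^\perp$. Complete $u$ to a hyperbolic pair $(u,u')$ of
$U^\perp$, and put $w=(x-\xi_1)u+(x-\xi_2)u'$. Then $Q(w)$ divides $\ip tw$, and the point
$\rho_wt$ has the pivot $w$ with plane $U$. It lies in $\cO_\ell$.

\medskip\noindent
\emph{The quantity to be decreased.}
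Let $S$ be the finite set consisting of $\infty$, $\ell$ and the primes that are not good.
For $p\notin S$, let $\cO_p^j$ be the set of points that at most $j$ moves can take into
$\cO_p$. These sets are open by Lemma~\ref{lm:open}, and they cover $X(\Q_p)$ by
Proposition~\ref{prop:conn}. For $s\in X(\Q)$, let $\delta_p(s)$ be the least $j$ with
$s\in\cO_p^j$. It is zero for almost all $p$, so
$\delta(s)=\sum_{p\notin S}\delta_p(s)$ is finite.

By Proposition~\ref{prop:weak}, there are points $s\in X(\Q)$ that lie in $\cO_\nu$ for all
$\nu\in S$. Choose one with $\delta(s)$ minimal. It suffices to show that $\delta(s)=0$.
Suppose that $\delta_p(s)>0$ for some $p\notin S$, and put
\[
\cN_p=\cO_p^{\delta_p(s)-1},\qquad
\cN_q=\cO_q^{\delta_q(s)}\ \ (q\notin S,\ q\ne p),\qquad
\cN_\nu=\cO_\nu\ \ (\nu\in S).
\]
We construct a rational point that lies in all these open sets. This contradicts the
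minimality of $\delta(s)$.

\medskip\noindent
\emph{From a $p$-adic move to a rational family.}
Some move over $\Q_p$ takes $s$ into $\cN_p$. If it is a rotation, put $Z=\Q^k$ and
$\Phi(h)=hs$.

Otherwise, let $w_p$ be its pivot, and let $w_\ell$ be a pivot showing that
$s\in\cO_\ell$. These give data of degree two at $p$ and $\ell$. At the places of
$\{2,\infty\}\setminus\{\ell\}$, we use a datum $(x^2+a^2,b)$, where $a\in\Q^*$ satisfies
$f(ai)\ne0$ and $b(ai)$ is an isotropic vector orthogonal to $s(ai)$. Such a vector exists
because $\Q(i)^k$ contains a totally isotropic plane.

Lemma~\ref{lm:data}(b) yields a rational datum $(\pi,w)$ of degree two, with $w$ close to
$w_p$ and to $w_\ell$. The polynomial $Q(w)$ is a scalar multiple of $\pi$. By closeness to
$w_\ell$, the vector $w$ is a pivot for $s$, and $Z=U(s,w)^\perp$ is isotropic over
$\Q_\ell$. Put $\Phi(h)=\rho_wh\rho_ws$. By closeness to $w_p$ and
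Lemma~\ref{lm:open}(b), some $h\in\Omega(Z_p)$ satisfies $\Phi(h)\in\cN_p$.

\medskip\noindent
\emph{Conclusion.}
In both cases, $\dim Z\ge3$, the space $Z_\ell$ is isotropic, and $\Phi$ maps
$\Omega(Z_\nu)$ to $X(\Q_\nu)$ with $\Phi(I)=s$. Moreover, $\Phi$ is the restriction of a
linear map, with rational coefficients, in the entries of $h$. In the second case this map is
\[
h\mapsto h\rho_ws-2\quo\bigl(\ip{h\rho_ws}{w},Q(w)\bigr)\,w .
\]
So the sets $\mathcal G_\nu=\Phi^{-1}(\cN_\nu)\subseteq\Omega(Z_\nu)$ are open. The set
$\mathcal G_p$ is non-empty, and the others contain $I$. For almost all primes $q$, we have
$\cN_q=X(\Z_q)$ and the coefficients of $\Phi$ lie in $\Z_q$, so $\mathcal G_q$ contains all
integral elements.

Lemma~\ref{lm:spin} gives $h\in\Omega(Z)$ with $\Phi(h)\in\cN_\nu$ for all $\nu\ne\ell$.
Finally, $\Phi(h)\in\cO_\ell$: either it is a rotation of $s$, or it has the pivot $w$ with
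the same plane as $s$. This is the required point. \qed

\section{Exact decompositions}

The form $y_1^2+\dots+y_4^2$ is anisotropic over $\Q_2$. This gives the following classical
obstruction:
\begin{equation}\label{eq:obs}
\text{a sum of four squares in $\Q_2[x]$ has no simple root in $\Q_2$.}
\end{equation}
Note also that a subring $R\neq\Z$ of $\Q$ contains $1/\ell$ for some prime $\ell$, and that
the reduced denominators of its elements are units of $R$.

\subsection{Proof of Theorem~\ref{thm:herm}}

\begin{proof}[Existence and density]
After multiplying $f\neq0$ by the square of a unit, we may assume that $f\in\Hi(\Z)[z]$ and
$R=\Z[1/\ell]$.

Suppose that $\phi^2$ divides $z^df$, with $\phi\in\Z[i][z]$ irreducible and non-constant.
In the factorial ring $\Z[i][z^{\pm1}]$, the prime $\phi^\star$ also divides $f$. Whether or
not it is associated with $\phi$, the product $\phi\phi^\star$ divides $f$. The quotient lies
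in $\Hi(\Z)[z]$, is non-negative on $\ucircle$, and has degree $d-\deg\phi$. It is therefore
enough to prove the density statement when $z^df$ is square-free. Indeed, approximating
$(s,0,0)$, where $s$ is a Riesz--Fej\'er factor, then gives decompositions with $s_2,s_3$
arbitrarily small.

Let $z^df$ be square-free. Zeros of $f$ on $\ucircle$ have even order, so $f>0$ on
$\ucircle$. Put
\[
\hat f(x)=(x^2+1)^d\,f\Bigl(\frac{x+i}{x-i}\Bigr),\qquad
\hat s_j(x)=(x-i)^d\,s_j\Bigl(\frac{x+i}{x-i}\Bigr).
\]
The polynomial $\hat f\in\Q[x]$ is positive and square-free, and its coefficient of $x^{2d}$
is $f(1)\ne0$. Taking real and imaginary parts of $\hat s_1,\hat s_2,\hat s_3$ defines a
$\Q$-linear isomorphism from triples in $\Q(i)[z]$ to sextuples in $\Q[x]$, both of degree at
most $d$. Over each $\Q_\nu$, it identifies the solutions of \eqref{eq:three} with the points
of the variety $X$ attached to $\hat f$ and $k=6$.

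For $p\ne\ell$, let $\cO_p$ correspond to the solutions with coefficients in
$\Z_p\otimes\Z[i]$. It is open, and it equals $X(\Z_p)$ for almost all $p$. To see that it is
non-empty, write $f=\epsilon+g+g^\star$ with $\epsilon\in\{0,1\}$ and $g\in\Z[i][z]$ of
degree at most $d$. Take $u,c$ from Lemma~\ref{lm:split}(a). Then $c+gu$ is a solution if
$\epsilon=0$, and $(1,0,0)+gu$ is one if $\epsilon=1$.

Let $\cO_\infty$ be any neighborhood of a complex solution. Theorem~\ref{thm:sa} gives a
solution in $\cO_\infty$ with coefficients in $\Z[1/\ell][i]$.
\end{proof}

\begin{proof}[Optimality]
For $f=8-3z-3z^{-1}$, we have $\hat f=2(x^2+7)$. A decomposition with two Hermitian squares
over $\Q(i)$, of any degree, would make some $2(x^2+7)(x^2+1)^j$ a sum of four squares in
$\Q[x]$. This contradicts \eqref{eq:obs}, since $\sqrt{-7}\in\Q_2$.

Now let $R=\Z$ and $f=\sum_{t=1}^m(1-z^{n^t})(1-z^{-n^t})$, with $n$ large in terms of $m$.
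Suppose that $f=\sum_{j=1}^rs_js_j^\star$ over $\Z[i]$. The constant term of $f$ is $2m$, so
the $s_j$ have at most $2m$ non-zero terms in total. Let $a_1,a_2,\dots$ be their exponents.
Consider all valid relations of the forms
\[
a_\alpha-a_\beta-a_\gamma+a_\delta=0,\qquad a_\alpha-a_\beta=n^t .
\]
Replace $n^t$ by the $t$-th basis vector of $\Q^m$, and each $a_\alpha$ by an unknown
$\tilde a_\alpha\in\Q^m$. The resulting linear system is solvable. Indeed, the dependencies
among its left-hand sides are spanned by integer vectors bounded in terms of $m$. Each of
these gives a relation $\sum_tc_tn^t=0$ with bounded integers $c_t$, which forces all $c_t$
to vanish.

Replacing each $z^{a_\alpha}$ by $e^{i\ip{\tilde a_\alpha}{\theta}}$ thus gives an identity
$\sum_t|1-e^{i\theta_t}|^2=\sum_{j\le r}|\tilde s_j(\theta)|^2$ on $\R^m$. All $\tilde s_j$
vanish at $0$. Comparing the ranks of the Hessians at $0$ gives $m\le2r$.
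\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

\begin{proof}[Upper bounds]
The two conditions on $f$ are clearly necessary. Assume that they hold and that $f\ne0$.
After multiplying by the square of a unit, we have $f\in\Z[x]$ and $f'\in2\Z[x]$. Dividing
$f$ by the square of a primitive polynomial preserves these properties. So we may assume that
$f$ is positive and square-free, of degree $2d$.

Let $(k,p)\ne(5,2)$, and take hyperbolic pairs $(u_1,u_1^*)$ and $(u_2,u_2^*)$ from
Lemma~\ref{lm:split}(b). Then
\[
Q(x^du_1+Au_1^*+u_2+Bu_2^*)=2(x^dA+B).
\]
With $\deg A,\deg B\le d$, this represents every element of $2\Z_p[x]$ of degree at most
$2d$. Hence $X(\Z_p)\ne\emptyset$ for odd $p$. For $p=2$ and $k=6$, the two pairs split off
from $\Z_2^6$ and represent only even numbers. So their complement contains a vector $e$ with
$Q(e)$ odd. As $f'\in2\Z[x]$, we have $f\equiv g^2\pmod2$ with $\deg g\le d$. Representing
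$f-Q(ge)$ as above shows that $X(\Z_2)\neq\emptyset$.

Theorem~\ref{thm:sa}, with $k=6$, $1/\ell\in R$ and $\cO_p=X(\Z_p)$, now gives six squares in
$R[x]$. If $R\supsetneq\Z[1/2]$, we can take $\ell$ odd, $k=5$ and $\cO_2=X(\Q_2)$. This
gives five squares.
\end{proof}

\begin{proof}[Lower bounds]
By \eqref{eq:obs}, the polynomial $x^2+7$ shows that $\py(R[x])\ge5$. It remains to prove
that
\[
f=t^2+8x^2(x^2+x+2),\qquad\text{where } t=x^3+x+1,
\]
is not a sum of five squares in $\Z[1/2][x]$. Suppose that $f=Q(s)$ with
$s\in\Z[1/2][x]^5$. Let $e=s(0)$, and let $e'$ be the coefficient of $x^3$ in $s$. Then
$Q(e)=Q(e')=1$.

We claim that \emph{$\ip eu$ and $\ip{e'}{u}$ have the same valuation for every isotropic
$u\in\Q_2^5$.} Let $K/\Q_2$ have odd degree. If $y\in K^5$ and $Q(y)$ is a non-zero square,
then $y^\perp$ is isometric to the standard space $K^4$. This space is anisotropic by
Springer's theorem \cite[Chapter~2]{Sch}. In particular $\ip{e'}{u}\ne0$, so $A=\ip su$ is a
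cubic. It has a root $\alpha$ such that $K=\Q_2(\alpha)$ has odd degree. As
$u\perp s(\alpha)$, the value $f(\alpha)$ is not a non-zero square in $K$.

If $\alpha$ is not integral, or if $t(\alpha)$ is a unit, then
$f(\alpha)/t(\alpha)^2\equiv1\pmod 8$ is a square. So $\alpha$ is integral and reduces to a
root of $t$, which is irreducible modulo $2$. Hence $A$ is irreducible and its roots are
units. Its constant and leading coefficients have the same valuation, as claimed.

Extend $e$ to an orthonormal basis of $\Q_2^5$, and let $(c_0,\dots,c_4)$ be the coordinates
of $e'$, with $c_0=\ip{e}{e'}$. Apply the claim to the vectors
\[
u=(\pm\sqrt{-7},\pm1,\pm1,\pm1,\pm2),
\]
with the last four entries in any order. All the products $\ip{e'}{u}$ are units. Changing
the sign of an odd entry shows that every $c_j$ lies in $\Z_2$. Modulo $2$, we then have
$\sum_lc_l\equiv\sum_lc_l^2=1$, and $\sum_{l\ne j}c_l\equiv1$ for $j=1,\dots,4$. So
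$c_1,\dots,c_4$ are even and $c_0$ is a $2$-adic unit. Since $c_0\in\Z[1/2]$, it is an odd
integer. The Cauchy--Schwarz inequality gives $e'=\pm e$.

Therefore $s=\sigma e+xy$, where $\sigma=\ip se$, and where $y$ has degree at most one and
coefficients in $e^\perp$. Comparing the coefficients of $x$ and $x^5$ in
$f=\sigma^2+x^2Q(y)$ gives $\sigma=1+x\pm x^3$. Hence
\[
Q(y)=8(x^2+x+2)\qquad\text{or}\qquad Q(y)=4(3x^2+3x+4).
\]
The discriminants $-7$ and $-39$ are non-zero squares in $\Q_2$. This contradicts
\eqref{eq:obs}.
\end{proof}

This example also shows that Theorem~\ref{thm:sa} fails for $(k,\ell)=(5,2)$. Otherwise, the
proof of the upper bounds would give five squares over $\Z[1/2]$.

\subsection{Integer certificates and filters}

Although no bound holds over $\Z[i]$ for all sums of Hermitian squares, there is one for
large multiples of a given polynomial.

\begin{corollary}
Let $f\in\Hi(\Z)[z]$ of degree $d$ be non-negative on $\ucircle$. For every integer $N$ large
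enough in terms of $f$, the polynomial $Nf$ is a sum of seven Hermitian squares of
polynomials in $\Z[i][z]$ of degree at most $d$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:herm}, there is $m$ such that $4^mf$ and $25^mf$ are sums of three such
squares. Every class modulo $25^m$ contains a sum of two squares, since $\sqrt{-1}\in\Z_5$.
So every large $N$ can be written as $4^m|\gamma|^2+25^mB$, with $\gamma\in\Z[i]$ and an
integer $B\ge0$. By Lagrange's theorem, $B=|\alpha|^2+|\beta|^2$ with
$\alpha,\beta\in\Z[i]$. The first term of $N$ contributes three squares. The second
contributes four, by the identity
$B(|s|^2+|t|^2)=|\alpha s+\beta t|^2+|\bar\beta s-\bar\alpha t|^2$ on $\ucircle$.
\end{proof}

Theorem~\ref{thm:herm} also applies to finite impulse response filters. Let $H$ be a filter
of order $d$ with binary floating-point coefficients and $|H|\le1$ on $\ucircle$. Applying
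the theorem to $1-HH^\star$ completes $H$ to an exactly power complementary family of four
complex filters of order at most $d$, all with binary floating-point coefficients.

Constraints on a frequency band are certified by identities $f=\sigma_0+\omega\sigma_1$,
where $\omega\ge0$ describes the band \cite{Dum}. Let $R\ne\Z$ and $f,\omega\in\Hi(R)[z]$, and
suppose that such an identity holds with $\sigma_0,\sigma_1$ positive on $\ucircle$. Round
$\sigma_1$ into $\Hi(R)[z]$ finely enough, and recompute $\sigma_0$. Both remain positive, so
each is a sum of three Hermitian squares over $R[i]$.

\section{Conclusion and discussion}

Exact SOHS certificates in one variable need neither weights, nor irrational numbers, nor a
number of squares that grows with the degree. Three squares suffice in any radix. On the real
line, six squares are needed in radix two, and five suffice in radix ten.

Two questions remain. First, when $R\neq\Z$ and $1/2\notin R$, we have not decided whether
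$\py(R[x])$ is five or six. By Theorem~\ref{thm:sa}, the only remaining condition for five
squares is the existence of points in $X(\Z_2)$. Second, Theorem~\ref{thm:herm} guarantees
that a search over increasing precisions terminates, but our proof gives no bound on the
precision. It would be valuable to know whether polynomially many digits suffice, as they do
for the longer certificates of \cite{MSSV}.

\begin{thebibliography}{99}\small
\bibitem{BDT} M.~Bender, P.~di Dio, E.~Tsigaridas. Positive univariate polynomials: SOS
certificates, algorithms, bit complexity, and T-systems. arXiv:2510.01701, 2025.
\bibitem{Bir} B.~J. Birch. Forms in many variables. \emph{Proc. Roy. Soc. London A} 265
(1962).
\bibitem{Cas} J.~W.~S. Cassels. On the representation of rational functions as sums of
squares. \emph{Acta Arith.} 9 (1964).
\bibitem{CHJL} S.~Chevillard, J.~Harrison, M.~Jolde\c{s}, C.~Lauter. Efficient and accurate
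computation of upper bounds of approximation errors. \emph{Theoret. Comput. Sci.} 412 (2011).
\bibitem{CDLR} M.~D. Choi, Z.~D. Dai, T.~Y. Lam, B.~Reznick. The Pythagoras number of some
affine algebras and local algebras. \emph{J. Reine Angew. Math.} 336 (1982).
\bibitem{Dum} B.~Dumitrescu. \emph{Positive Trigonometric Polynomials and Signal Processing
Applications}, 2nd ed. Springer, 2017.
\bibitem{HKK} J.~S. Hsia, Y.~Kitaoka, M.~Kneser. Representations of positive definite
quadratic forms. \emph{J. Reine Angew. Math.} 301 (1978).
\bibitem{KY} V.~Kala, P.~Yatsyna. Sums of squares in $S$-integers. \emph{New York J. Math.}
26 (2020).
\bibitem{Kne} M.~Kneser. Klassenzahlen definiter quadratischer Formen. \emph{Arch. Math.} 8
(1957).
\bibitem{KMV} P.~Koprowski, V.~Magron, T.~Vaccon. Pourchet's theorem in action: decomposing
univariate nonnegative polynomials as sums of five squares. \emph{Proc. ISSAC 2023}.
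arXiv:2302.02202.
\bibitem{LN} R.~Lidl, H.~Niederreiter. \emph{Finite Fields}, 2nd ed. Cambridge University
Press, 1997.
\bibitem{MSS} V.~Magron, M.~Safey El Din, M.~Schweighofer. Algorithms for weighted sum of
squares decomposition of non-negative univariate polynomials. \emph{J. Symbolic Comput.} 93
(2019).
\bibitem{MSSV} V.~Magron, M.~Safey El Din, M.~Schweighofer, T.~H. Vu. Exact SOHS
decompositions of trigonometric univariate polynomials with Gaussian coefficients.
\emph{Proc. ISSAC 2022}.
\bibitem{OM} O.~T. O'Meara. \emph{Introduction to Quadratic Forms}. Springer, 1963.
\bibitem{PP} H.~Peyrl, P.~A. Parrilo. Computing sum of squares decompositions with rational
coefficients. \emph{Theoret. Comput. Sci.} 409 (2008).
\bibitem{PR} V.~Platonov, A.~Rapinchuk. \emph{Algebraic Groups and Number Theory}. Academic
Press, 1994.
\bibitem{Pou} Y.~Pourchet. Sur la repr\'esentation en somme de carr\'es des polyn\^omes \`a
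une ind\'etermin\'ee sur un corps de nombres alg\'ebriques. \emph{Acta Arith.} 19 (1971).
\bibitem{Sch} W.~Scharlau. \emph{Quadratic and Hermitian Forms}. Springer, 1985.
\bibitem{Vai} P.~P. Vaidyanathan. \emph{Multirate Systems and Filter Banks}. Prentice Hall,
1993.
\end{thebibliography}

\end{document}
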